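# Full super-resolution of extended objects from unknown speckle patterns of any grain size

Claude

*Autonomous unpublished manuscript*

**Résumé** – Avec des éclairements connus, un microscope de fluorescence donne accès au spectre de l'objet jusqu'à $\nu_{\rm psf}+\nu_{\rm spec}$, somme des fréquences de coupure en détection et en éclairement. Nous montrons que des speckles inconnus atteignent cette limite, quelle que soit la taille de leurs grains, s'ils sont pleinement développés et issus d'une pupille circulaire à bord franc, et si l'objet est étendu (par exemple borné et posé sur un fond arbitrairement faible). Un nombre fini de moments suffit, et nous déterminons ce nombre à un facteur asymptotique $\pi/2$ près.

**Abstract** – With known illuminations, a fluorescence microscope gives access to the object spectrum up to $\nu_{\rm psf}+\nu_{\rm spec}$, the sum of the detection and illumination cutoffs. With unknown speckle patterns, this limit had been established only for equal cutoffs. We prove it for every ratio of the cutoffs, for fully developed speckle from a sharp-edged circular pupil and for *extended* objects. These are bounded above by a power law, and below by the same law on local average; they include every bounded object on an arbitrarily faint background. Moments up to order $\max(3,1+\lceil\pi\nu_{\rm spec}/(2\nu_{\rm psf})\rceil)$ determine the whole band with Hölder stability, and a minimum contrast estimator converges at a polynomial rate. An order of at least $1+\nu_{\rm spec}/\nu_{\rm psf}$ is necessary. For $\nu_{\rm psf}<\nu_{\rm spec}\le\sqrt2\,\nu_{\rm psf}$, the exact order is three.

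## 1 Introduction

In structured illumination microscopy (SIM), an object $\rho\ge0$ is lit by patterns $I_t$ and observed through a point spread function (PSF) $h$:

$$y_t=h\star(\rho I_t)+\sigma\varepsilon_t,\qquad t=1,\dots,M.\tag{1}$$

If $h$ and $I_t$ have cutoff frequencies $\nu_{\rm psf}$ and $\nu_{\rm spec}$, the data depend only on the frequencies of $\rho$ below $\nu_{\rm psf}+\nu_{\rm spec}$. Sufficiently many known patterns reveal all of them [3, Remark 1]. Blind SIM [2] uses unknown speckle patterns instead, and the basic question is how much of this band is lost.

For $\nu_{\rm spec}\le\nu_{\rm psf}$, Idier et al. [3] showed that the mean and covariance of the data identify the frequencies below $\max(\nu_{\rm psf},2\nu_{\rm spec})$. This is the whole band only when the cutoffs are equal. For that case, Liu et al. [1] established the consistency of a minimum contrast estimator, and Labouesse et al. [4] showed that the variance image suffices.

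The case $\nu_{\rm psf}<\nu_{\rm spec}<\infty$ is left open in [3]. It is the case in which a gain beyond a factor of two is possible. Because of the Stokes shift, it is also the situation of an ordinary epifluorescence microscope. The known result there is negative: the variance fails to identify even the frequencies below $2\nu_{\rm psf}$, which suggests that finer speckle is detrimental [4, Appendix B]. Higher-order cumulants have been used in fluctuation imaging [5, 6, 7], but their resolution gain is derived for independent emitters or delta-correlated speckle. They then give a blurred power of $\rho$, rather than a part of its spectrum.

We show that no part of the band is lost, at any grain size, provided that the object is extended and the speckle is fully developed with a sharp pupil edge. The proof uses the correlations between different image patches, which the fast estimator of [1] discards. At long range, the speckle field is correlated only through plane waves at the edge of the pupil. Correlating one patch with a suitable chain of distant patches therefore amounts to lighting it with a harmonic pattern, whose frequency is set by the geometry of the chain.

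Two ingredients are classical. Triple intensity correlations carry phase information [8], and long-range noise correlations select the direction joining two sensors [9].

## 2 Marginal estimation principle

We work in dimension $d\ge2$, with $\hat f(\omega)=\int f(x)e^{-i\omega\cdot x}dx$. We write $\langle x\rangle=1+|x|$, $B(x,r)$ for an open ball, and $B(r)=B(0,r)$. The images (1) are independent and are sampled on $\mathbb Z^d$. The noise $\varepsilon_t$ is standard white Gaussian and independent of the speckle, and $\sigma\ge0$ is known. The following assumptions hold throughout.

**(H)** The PSF is real and known, and $\int h^2\langle x\rangle^p<\infty$ for some $p>d$. The function $\hat h$ is nonzero exactly on $B(\nu_{\rm psf})$, and $\nu_{\rm psf}<\pi$.

**(S)** The speckle is $I=|E|^2$, where $E$ is a stationary centered circular Gaussian field. Its covariance $c$ is real and known, $c(0)=1$, and its spectrum lies in the closed ball of radius $R=\nu_{\rm spec}/2$. For some $\beta>0$ and $\gamma_{+1}=\overline{\gamma_{-1}}\ne0$,

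$$c(x)=|x|^{-\beta}\big(\gamma_{+1}e^{iR|x|}+\gamma_{-1}e^{-iR|x|}\big)+O(|x|^{-\beta-1}),\qquad|x|\to\infty.\tag{2}$$

**(O)** Objects belong to $\mathcal C=\{\rho\text{ measurable}:0\le\rho\le K\langle x\rangle^{-N}\}$, for fixed $K>0$ and $N\ge0$.

The Airy pattern, sampled above the Nyquist rate, satisfies (H) with $d=2$ and $p=3$. Condition (2) expresses the sharp edge. It holds for the *uniform pupil*, whose spectral density is constant on $B(R)$. For $d=2$ this is the standard model $c=2J_1(R|x|)/(R|x|)$, with $\beta=3/2$. It also holds for ring illumination, $c=J_0(R|x|)$, and for isotropic monochromatic speckle in three dimensions.

Let $s$ be a noiseless image, viewed in the Hilbert space $\mathcal H$ with norm $\|s\|^2=\sum_r|s(r)|^2\langle r\rangle^{-p}$. Since $h\in L^1$ and $p>d$, every moment of $\|s\|$ is bounded uniformly over $\mathcal C$. Define

$$\mu_k(\rho)=\mathbb E\,s^{\otimes k}\in\mathcal H^{\otimes k},\qquad D_m(\rho,\rho')^2=\sum_{k=1}^m\|\mu_k(\rho)-\mu_k(\rho')\|^2.$$

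We use the empirical moments with the usual Hermite correction, and the associated contrast process:

$$\hat\mu_k=\frac1M\sum_t\mathbb E_{\varepsilon'}(y_t+i\sigma\varepsilon')^{\otimes k},\qquad J_M(\rho)=\sum_{k=1}^m\|\hat\mu_k-\mu_k(\rho)\|^2.\tag{3}$$

Here $\varepsilon'$ is an independent copy of the noise. Since $\varepsilon+i\varepsilon'$ is circular, $\hat\mu_k$ is unbiased.

The estimator $\hat\rho_M$ minimizes $J_M$ over $\mathcal C$ to within $1/M$. To make it measurable, we take the first such element of a fixed $D_m$-dense sequence.

## 3 Asymptotic analysis

**Definition 1.** *Let $b,r_0>0$. An object $\rho\in\mathcal C$ is extended up to radius $r_1$ if its average over $B(x,|x|^{1/3})$ is at least $b|x|^{-N}$ whenever $r_0\le|x|<r_1$. It is extended if this holds with $r_1=\infty$.*

For $N=0$, extended objects include nonzero periodic objects and bounded objects on any positive constant background. For $N>d$, they are integrable objects with power-law tails. No smoothness or sparsity is required.

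**Definition 2.** *A probe is a function $f$ such that $\hat f$ is smooth and compactly supported in $B(\nu_{\rm psf}+\nu_{\rm spec})$.*

Knowing $\int\rho f$ for all probes is the same as knowing the distribution $\hat\rho$ on that ball.

**Theorem 1.** *Assume (H), (S), (O), and let $m\ge3$ satisfy*

$$\nu_{\rm spec}\,\sin\frac{\pi}{2(m-1)}\le\nu_{\rm psf}.\tag{4}$$

*Set $A=m(\beta+N+p/2)$ and $\alpha=1/(1+12dA)$. For every probe $f$ there is a constant $C$ such that*

$$\Big|\int(\rho-\rho')f\Big|\le C\Big(D_m(\rho,\rho')^{\alpha}+r_1^{-1/(12d)}\Big)\tag{5}$$

*for all $\rho\in\mathcal C$ extended up to radius $r_1\le\infty$ and all $\rho'\in\mathcal C$. The constant depends on the objects only through $K,N,b,r_0$.*

*In particular, if $\rho$ is extended, the following are equivalent:*

- *the data have the same moments up to order $m$ under $\rho$ and $\rho'$;*
- *the data have the same law under $\rho$ and $\rho'$;*
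- *$\hat\rho=\hat\rho'$ on $B(\nu_{\rm psf}+\nu_{\rm spec})$.*

Condition (4) holds for $m=\max(3,1+\lceil\pi\nu_{\rm spec}/(2\nu_{\rm psf})\rceil)$. It holds for $m=3$ whenever $\nu_{\rm spec}\le\sqrt2\,\nu_{\rm psf}$. The second term in (5) allows for large samples of finite size.

Inequality (5) is proved in Section 4. It shows that the first statement implies the third, and the second clearly implies the first.

Suppose that the third holds. Almost surely, $h(r-\cdot)I$ is integrable, with spectrum in the closed ball of radius $\nu_{\rm psf}+\nu_{\rm spec}$. It is an $L^1$ limit of probes: dilate it slightly, then multiply by a slowly varying band-limited Schwartz window. Hence $\rho$ and $\rho'$ produce the same noiseless image almost surely, which gives the second statement.

**Theorem 2.** *Under the assumptions of Theorem 1, for every extended object $\rho$ and every probe $f$,*

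$$\mathbb E\Big|\int(\hat\rho_M-\rho)f\Big|\le C\Big(\frac{(1+\sigma)^{2m}}{M}\Big)^{\alpha/2},$$

*where $C$ is independent of $M$ and $\sigma$.*

Indeed, $\hat\mu_k$ is an average of independent unbiased terms, so $\mathbb EJ_M(\rho)\le C(1+\sigma)^{2m}/M$. The triangle inequality gives $D_m(\rho,\hat\rho_M)\le2J_M(\rho)^{1/2}+M^{-1/2}$. The result follows from (5) and Jensen's inequality.

## 4 Correlations between distant patches

We now prove (5). Put $n=m-1$. We use a distance $L$, a patch size $\ell$ and a relative displacement $\lambda$:

$$C\le L\le r_1/C,\qquad\ell=L^{1/3},\qquad\lambda=L^{-1/(12d)}.$$

Constants $C$ may grow from line to line and never depend on $L$ or $r_1$.

### 4.1 Cumulants of filtered images

For a Schwartz function $\psi$, let $Y(\psi)=\int\rho I\psi$ and $\|\psi\|_*=\|\langle x\rangle^{p/2}\psi\|_2$. Let $\kappa_\rho$ denote the joint cumulant of $Y(\psi_0),\dots,Y(\psi_n)$.

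**Lemma 1.** *If the spectra of the $\psi_j$ lie in a fixed compact set $Q\subset B(\nu_{\rm psf})$, then, with $D_m=D_m(\rho,\rho')$,*

$$\Big|\int(\rho-\rho')\psi_0\Big|\le CD_m\|\psi_0\|_*,\qquad|\kappa_\rho-\kappa_{\rho'}|\le CD_m\prod_j\|\psi_j\|_*.$$

*Proof.* Define $\varphi$ by $\sum_r\varphi(r)e^{-i\omega\cdot r}=\hat\psi(\omega)/\hat h(-\omega)$ on $[-\pi,\pi]^d$, the quotient being zero outside $Q$. Since $p>d$, the Sobolev space $H^{p/2}$ is an algebra, and it is stable under composition with smooth functions vanishing at zero. Thus $1/\hat h(-\cdot)$ agrees near $Q$ with an element of $H^{p/2}$, and

$$\sum_r|\varphi(r)|^2\langle r\rangle^p\le C\|\psi\|_*^2.$$

Taking Fourier transforms gives $\sum_r\varphi(r)h(r-\cdot)=\psi$. Therefore $Y(\psi)=\sum_r\varphi(r)s(r)$ is a linear functional on $\mathcal H$ of norm at most $C\|\psi\|_*$. Both bounds follow, since a cumulant is a fixed linear combination of products of moments and the $\mu_k$ are bounded. ∎

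The complex Gaussian moment theorem [10] states that $\mathbb E\prod_jI(x_j)=\sum_\pi\prod_jc(x_j-x_{\pi(j)})$, the sum being over all permutations. The cumulant retains the permutations with a single cycle. Since $c$ is even and $m\ge3$,

$$\kappa_\rho=2\sum_\Gamma\int\prod_{j=0}^n(\rho\psi_j)(x_j)\prod_{\{i,j\}\in\Gamma}c(x_i-x_j)\,dx,\tag{6}$$

where $\Gamma$ runs over the undirected cycles through all of $0,\dots,n$.

### 4.2 Patches

Fix a Schwartz function $w>0$ with $\int w=1$ and with spectrum in $B(1)$. For instance, take the squared modulus of a band-limited Schwartz function, convolve it with a Gaussian, and normalize. Set $w_\ell=\ell^{-d}w(\cdot/\ell)$. The local spectrum of the patch at $LX$ is

$$F(X,\omega)=L^N\int\rho(LX+z)\,w_\ell(z)\,e^{i\omega\cdot z}dz.$$

We write $F'$ for the same quantity with $\rho'$.

**Lemma 2.** *Let $X$ range over a compact set not containing $0$. For every $\rho\in\mathcal C$ and every $k>0$,*

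$$g(z):=L^N\rho(LX+z)w_\ell(z)\le C_k\,\ell^{-d}\langle z/\ell\rangle^{-k}.\tag{7}$$

*Consequently $|F|\le C$. Moreover, for all $\omega$ and all $|r|\ge R$,*

$$\int_{S^{d-1}}|F(X,\omega+ru)|^2du\le C\ell^{-1/2}.\tag{8}$$

*If $\rho$ is extended up to radius $r_1$, there is also a constant $q<1$ such that*

$$F(X,0)\ge1/C,\qquad|F(X,\omega)|\le qF(X,0)\quad\text{for }|\omega|=2R.\tag{9}$$

*Proof.* If $|z|\le L|X|/2$, then $L^N\rho(LX+z)\le C$. Otherwise $L^N\le C\langle z/\ell\rangle^{3N/2}$. The rapid decay of $w$ gives (7).

The Fourier transform of the measure on the sphere is $O(|z|^{-1/2})$. Expanding the square therefore bounds the integral in (8) by $C\iint g(z)g(z')|z-z'|^{-1/2}dz\,dz'$. By (7), this is at most $C\ell^{-1/2}$.

On $B(|LX|^{1/3})$ we have $w_\ell\ge\ell^{-d}/C$, so Definition 1 gives the first part of (9). For the second part, let $\phi=\arg F(X,\omega)$. Then

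$$F(X,0)-|F(X,\omega)|=\int g(z)\big(1-\cos(\omega\cdot z-\phi)\big)dz.$$

The set where the last factor is below $\epsilon$ consists of slabs of width $O(\sqrt\epsilon)$ and period $\pi/R$. By (7), its $g$-mass is at most $C\sqrt\epsilon$. For a small fixed $\epsilon$ this is at most $F(X,0)/2$, and we may take $q=1-\epsilon/2$. ∎

### 4.3 Relays

A *signed cycle* is a symmetric array $\tau_{ij}\in\{0,\pm1\}$ whose nonzero entries form a cycle through all of $0,\dots,n$. For distinct points $X=(X_0,\dots,X_n)$, set

$$u_{ji}=\frac{X_j-X_i}{|X_j-X_i|},\qquad\omega_j^\tau(X)=R\sum_{i\ne j}\tau_{ij}u_{ji}.$$

For a signed cycle $\tau^*$ with cyclic order $0,1,\dots,n$, write $\omega_j^*=\omega_j^{\tau^*}$ and

$$\xi_X=R\tau^*_{01}u_{01},\qquad\eta_X=R\tau^*_{0n}u_{0n}.$$

Thus $\omega_0^*=\xi_X+\eta_X$.

**Definition 3.** *A relay for $(\xi,\eta)$ is such a pair $(X^*,\tau^*)$ with $\xi_{X^*}=\xi$, $\eta_{X^*}=\eta$, and $|\omega_j^*(X^*)|<\nu_{\rm psf}$ for $j=1,\dots,n$.*

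Translations and positive dilations preserve relays.

**Lemma 3.** *Under (4), any non-collinear $\xi,\eta$ of length $R$ have a relay with $X_0^*=0$, $X_1^*=-\xi/R$ and $\tau^*_{01}=1$.*

*Proof.* Take equally spaced points $\zeta_0=\xi,\zeta_1,\dots,\zeta_n=-\eta$ on the shorter great-circle arc from $\xi$ to $-\eta$. The angle of this arc is less than $\pi$. Hence the $\zeta_j$ are coplanar and pairwise non-collinear, and

$$|\zeta_j-\zeta_{j-1}|<2R\sin\frac{\pi}{2n}\le\nu_{\rm psf}.$$

Consider the real solutions of $\sum_jt_j\zeta_j=0$, and let $S$ be a nonempty proper subset of the indices. Choose three indices, some in $S$ and some outside. The nonzero solution supported on them has three nonzero coefficients, and it satisfies $\sum_{j\in S}t_j\zeta_j\ne0$. A generic solution therefore satisfies this for every $S$. Normalize one so that $t_0=1$.

Set $X_0^*=0$, $X_{j+1}^*=X_j^*-t_j\zeta_j/R$ and $\tau^*_{j,j+1}=\operatorname{sign}t_j$, with indices modulo $m$. The points are distinct, and $R\tau^*_{j,j+1}u_{j,j+1}=\zeta_j$. Thus $\omega_j^*=\zeta_j-\zeta_{j-1}$, $\xi_{X^*}=\zeta_0$ and $\eta_{X^*}=-\zeta_n$. ∎

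### 4.4 The cumulant along a relay

Fix a relay. Draw $X_1,\dots,X_n$ independently and uniformly in the balls $B(X_j^*,\lambda)$, and set

$$\psi_j(LX_j+z)=L^Nw_\ell(z)\,e^{-i\omega_j^*(X)\cdot z},\qquad j\ge1.$$

We treat vertex $0$ in one of two ways.

- **Case A.** We have $X_0=X_0^*=0$, and $\psi_0=\psi$ is fixed, with $\hat\psi\in C_c^\infty(B(\nu_{\rm psf}))$. We put $G(\omega)=\int\rho\psi e^{i\omega\cdot x}dx$.
- **Case B.** No $X_j^*$ is zero, and $X_0$ is also drawn independently and uniformly in $B(X_0^*,\lambda)$. We put $\psi_0(LX_0+z)=L^Nw_\ell(z)e^{ik(X)\cdot z}$, where $k(X)$ stays in a compact subset of $B(\nu_{\rm psf})$.

We write $\mathbb E_X$ for the average over these positions.

**Lemma 4.** *There is a factor $a(X)$, independent of the object and with $1/C\le|a|\le C$, such that every $\rho\in\mathcal C$ satisfies*

$$\mathbb E_X\big|L^{m\beta}\kappa_\rho-aP_\rho\big|\le C\lambda.$$

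*In Case B,*

$$P_\rho=F\big(X_0,\xi_X+\eta_X+k(X)\big)\prod_{j=1}^nF(X_j,0).\tag{10}$$

*In Case A,*

$$P_\rho=\prod_{j=2}^{n-1}F(X_j,0)\sum_{v,v'\in\{0,1\}}\theta_1^v\theta_n^{v'}F(X_1,2v\xi_X)\,F(X_n,2v'\eta_X)\,G\big((-1)^v\xi_X+(-1)^{v'}\eta_X\big),\tag{11}$$

*where $\theta_j$ has modulus one and depends only on $L$, $X_j$ and $\tau^*_{0j}$.*

*Proof.* Put $x_j=LX_j+z_j$ in (6), and let $g_j(z)=(\rho\psi_j)(LX_j+z)$. By (7), $\int|g_j|\langle z\rangle^k\le C_k\ell^k$ for every $k$. The region where some $|z_j|$ exceeds $\sqrt L$ therefore contributes less than any power of $1/L$. Outside that region, (2) gives

$$L^\beta c(x_i-x_j)=|X_i-X_j|^{-\beta}\sum_{\pm}\gamma_{\pm1}\,e^{\pm iR(L|X_i-X_j|+u_{ij}\cdot(z_i-z_j))}+O\Big(\frac{\langle z_i-z_j\rangle^2}{L}\Big).$$

Multiplying over the $m$ edges and integrating, we obtain

$$L^{m\beta}\kappa_\rho=\sum_\tau a_\tau\Big(\int g_0(z)e^{i\omega_0^\tau\cdot z}dz\Big)\prod_{j=1}^nF(X_j,\omega_j^\tau-\omega_j^*)+O(\ell^2/L),\tag{12}$$

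where

$$a_\tau=2\prod_{\text{edges }\{i,j\}}\gamma_{\tau_{ij}}|X_i-X_j|^{-\beta}e^{iRL\tau_{ij}|X_i-X_j|}.$$

All factors in (12) are bounded, and $\ell^2/L\le\lambda$. We take $a=a_{\tau^*}$.

Suppose that $\tau_{ij}\ne\tau^*_{ij}$ for a pair with $j\ge1$ and $X_i$ random. Condition on all points except $X_i$. Then

$$\omega_j^\tau-\omega_j^*=\omega+R(\tau_{ij}-\tau^*_{ij})u_{ji},$$

where $\omega$ is fixed and $u_{ji}$ has density at most $C\lambda^{-d}$ on the sphere. By (8) and the Cauchy–Schwarz inequality, the mean modulus of the term $\tau$ is at most

$$C(\lambda^{-d}\ell^{-1/2})^{1/2}=CL^{-1/24}\le C\lambda.$$

In Case B this disposes of every $\tau\ne\tau^*$, which proves (10).

In Case A, a remaining $\tau$ contains the path $1,\dots,n$ with the signs of $\tau^*$. It can thus differ from $\tau^*$ only in the signs of the edges $\{0,1\}$ and $\{0,n\}$. Reversing the first sign replaces $\xi_X$ by $-\xi_X$ at vertex $0$ and adds $2\xi_X$ at vertex $1$. It also multiplies $a_\tau$ by

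$$\theta_1=\frac{\gamma_{-\tau^*_{01}}}{\gamma_{\tau^*_{01}}}\,e^{-2iRL\tau^*_{01}|X_1|}.$$

The edge $\{0,n\}$ behaves in the same way, which proves (11). ∎

For large $L$, the spectra of all the $\psi_j$ lie in a fixed compact subset of $B(\nu_{\rm psf})$, and $\|\psi_j\|_*\le CL^{N+p/2}$. Set

$$\delta=\lambda+L^AD_m(\rho,\rho').$$

Lemmas 1 and 4 give

$$|F(X_j,0)-F'(X_j,0)|\le C\delta\quad(j\ge1),\qquad\mathbb E_X|P_\rho-P_{\rho'}|\le C\delta.\tag{13}$$

### 4.5 Proof of Theorem 1

The three extra terms in (11) need not be small: an object containing the rings $\cos(2R|x|)$ acts as a mirror centered at the origin. We first measure this mirror, and then remove its effect.

**Step 1.** Fix $X_0^*\ne0$ and a sign, and let $\Omega(X_0)=\pm2RX_0/|X_0|$. We claim that, for $X_0$ uniform in $B(X_0^*,\lambda)$,

$$\mathbb E_X\big|(F-F')(X_0,\Omega(X_0))\big|\le C\delta.\tag{14}$$

Sums of two non-collinear vectors of length $R$ fill $B(2R)\setminus\{0\}$. We can therefore choose such $\xi,\eta$ with $|\Omega(X_0^*)-\xi-\eta|<\nu_{\rm psf}$. Translate a relay for $(\xi,\eta)$ so that its vertex $0$ is $X_0^*$, and shrink it about that point so that no vertex is at the origin.

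Apply Case B with $k(X)=\Omega(X_0)-\xi_X-\eta_X$. The product over $j$ in (10) is at least $1/C$ for $\rho$, and it changes by at most $C\delta$ when $\rho$ is replaced by $\rho'$. Thus (13) gives (14).

**Step 2.** Fix $\psi$ as in Case A, and let $U(\omega)=\int(\rho-\rho')\psi e^{i\omega\cdot x}dx$. This function is bounded and Lipschitz, uniformly over $\mathcal C$. Fix non-collinear $\xi,\eta$ of length $R$. We claim that

$$|U(\xi+\eta)|\le C\delta.\tag{15}$$

Apply Case A to the relay of Lemma 3. By (13) and (14), replacing each $F'$ by $F$ in $P_{\rho'}$ costs at most $C\delta$ in mean. The difference $P_\rho-P_{\rho'}$ then becomes (11) with $U$ in place of $G$. Divide it by $\prod_{j\ge1}F(X_j,0)\ge1/C$. In the arguments of $U$, replace $\xi_X,\eta_X$ by $\xi,\eta$, at a cost of $C\lambda$. We obtain

$$\mathbb E_X|V_++\Theta_nV_-|\le C\delta,\qquad V_\pm=U(\xi\pm\eta)+\Theta_1U(-\xi\pm\eta),$$

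where

$$\Theta_1=\theta_1\frac{F(X_1,2\xi_X)}{F(X_1,0)},\qquad\Theta_n=\theta_n\frac{F(X_n,2\eta_X)}{F(X_n,0)}.$$

By (9), $|\Theta_1|,|\Theta_n|\le q<1$. Hence

$$\mathbb E_X|V_+|\le q\,\mathbb E_X|V_-|+C\delta.$$

The relay of Lemma 3 for $(\xi,-\eta)$ has the same $X_1^*$ and $\tau^*_{01}$, so it gives the same law to $\Theta_1$. It therefore yields the same inequality with $V_+$ and $V_-$ exchanged. Combining the two gives $\mathbb E_X|V_+|\le C\delta$, and so

$$|U(\xi+\eta)|\le q\,|U(-\xi+\eta)|+C\delta.$$

This also holds with $-\xi$ in place of $\xi$. Combining the two inequalities proves (15).

**Step 3.** The balls $B(\Delta,\nu_{\rm psf})$ with $0<|\Delta|<2R$ cover $B(\nu_{\rm psf}+\nu_{\rm spec})$. By a partition of unity, a probe $f$ is a finite sum of functions $\psi e^{i\Delta\cdot x}$, with $\psi$ and $\Delta=\xi+\eta$ as in Step 2. Only finitely many relays are involved, and (15) gives

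$$\Big|\int(\rho-\rho')f\Big|\le C\big(L^{-1/(12d)}+L^AD_m\big),\qquad C\le L\le r_1/C.$$

Take $L=\min(D_m^{-12d\alpha},r_1/C)$, or let $L\to\infty$ if both quantities are infinite. If this $L$ is below the permitted range, use instead the bound $K\|f\|_1$. In each case (5) follows. ∎

## 5 Optimality results

**Theorem 3.** *Assume (H), (S) and (O).*

*(a) If $m\ge1$ and $(m-1)\nu_{\rm psf}<\nu_{\rm spec}$, there are extended objects $\rho_\pm$ and a probe $f$ such that $D_m(\rho_+,\rho_-)=0$ and $\int(\rho_+-\rho_-)f\ne0$. For $N=0$, both objects tend to the same positive constant at infinity.*

*(b) If moreover $N>d/2$, the total variation distance between the laws of $M$ images of $\rho_+$ and of $\rho_-$ tends to zero when $\sigma\to\infty$ and $M=o(\sigma^{2m+2})$.*

*(c) Suppose that the pupil is uniform, $N=0$, and $\rho,\rho'$ tend to positive constants at infinity. If $m\ge3$ and $(m-1)\nu_{\rm psf}>\nu_{\rm spec}$, then $D_m(\rho,\rho')=0$ implies $\hat\rho=\hat\rho'$ on $B(\nu_{\rm psf}+\nu_{\rm spec})$.*

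By (a), the order in Theorem 1 is optimal up to a factor that tends to $\pi/2$ as $\nu_{\rm spec}/\nu_{\rm psf}\to\infty$. By (c), the threshold $1+\nu_{\rm spec}/\nu_{\rm psf}$ is sharp for $m\ge3$ on a uniform background, apart from the case of equality.

For $\nu_{\rm psf}<\nu_{\rm spec}\le\sqrt2\,\nu_{\rm psf}$, the minimal order is exactly three. In that range, and for $N>d/2$, Theorem 2 reaches any fixed accuracy with $O(\sigma^6)$ images as $\sigma\to\infty$. By (b), the exponent 6 cannot be lowered.

*Proof of (a).* We adapt the sinusoidal example given for the variance in [4, Appendix B]. Choose $\omega$ and a fixed $\ell$ such that

$$m(\nu_{\rm psf}+1/\ell)<|\omega|<\nu_{\rm psf}+\nu_{\rm spec}-1/\ell.$$

The function $w_\ell\star\langle\cdot\rangle^{-N}$ lies between two positive multiples of $\langle x\rangle^{-N}$. For suitable small $a_1,a_2>0$, the objects

$$\rho_\pm=a_1\,w_\ell\star\langle\cdot\rangle^{-N}\pm a_2f,\qquad f(x)=w_\ell(x)\cos(\omega\cdot x),$$

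therefore belong to $\mathcal C$ and are extended. The probe $f$ separates them.

For $k\le m$, expand the cosines in $\mathbb E\,s(r_1)\cdots s(r_k)$. Each term has the form

$$\int\prod_{j=1}^k g_j(x_j)e^{in_j\omega\cdot x_j}\;\mathbb E\prod_{j=1}^kI(x_j)\,dx,$$

where $n_j\in\{0,\pm1\}$ and each $g_j\in L^1$ has spectrum in the closed ball of radius $\nu_{\rm psf}+1/\ell$. The expectation is invariant under a common translation of the $x_j$. Integrating over that translation gives zero unless $|\sum n_j|\,|\omega|\le k(\nu_{\rm psf}+1/\ell)$, that is, unless $\sum n_j=0$. In that case the number of nonzero $n_j$ is even, so the term is the same for $\rho_+$ and $\rho_-$. ∎

*Proof of (b).* We follow the moment-matching method used for multi-reference alignment [11]. The sampling theorem gives $\|s\|_{\ell^2}\le\|h\|_1\|\rho I\|_2$. This has finite moments of all orders, because $\rho\in L^2$.

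Let $u_\pm=s_\pm/\sigma$ when $\|s_\pm\|_{\ell^2}\le\sigma$, and $u_\pm=0$ otherwise. The truncation changes the laws in total variation, and the first $m$ moments, by less than any power of $1/\sigma$. The density of $u_\pm+\varepsilon$ with respect to the law of $\varepsilon$ is

$$\Lambda_\pm=\mathbb E_u\exp\big(u_\pm\cdot\varepsilon-\|u_\pm\|_{\ell^2}^2/2\big).$$

Gaussian integration and the exponential series give

$$\|\Lambda_+-\Lambda_-\|_{L^2}^2=\sum_{k\ge1}\frac{\|\mathbb Eu_+^{\otimes k}-\mathbb Eu_-^{\otimes k}\|_{\ell^2}^2}{k!}=O(\sigma^{-2m-2}).$$

Here we used (a) for $k\le m$, and $\|u\|^k\le\|u\|^{m+1}$ for $k>m$.

By Jensen's inequality, $\log\Lambda_+\ge(\mathbb Eu_+)\cdot\varepsilon-\mathbb E\|u_+\|^2/2$. Hence $\mathbb P(\Lambda_+<1/2)\le e^{-\sigma^2/C}$ for large $\sigma$. Splitting according to this event,

$$\mathbb E\big(\sqrt{\Lambda_+}-\sqrt{\Lambda_-}\big)^2\le2\|\Lambda_+-\Lambda_-\|_{L^2}^2+\|\Lambda_+-\Lambda_-\|_{L^2}\,e^{-\sigma^2/(2C)}=O(\sigma^{-2m-2}).$$

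The same bound holds for the squared Hellinger distance between the untruncated laws. This quantity is subadditive over independent images, which proves (b). ∎

*Proof of (c).* Equality of the means forces the two limits to coincide; call their value $\rho_\infty$. We now place several vertices in the same distant patch. Let $\ell$ be large but fixed, and let $v_k(z)=w_\ell(z)e^{-ik\cdot z}$. For $|\zeta|=|\zeta'|=R$ and an integer $r\ge1$, define

$$T_{r,k}(\zeta,\zeta')=\int e^{-i\zeta\cdot z_1}v_k(z_1)c(z_1-z_2)v_k(z_2)\cdots c(z_{r-1}-z_r)v_k(z_r)e^{i\zeta'\cdot z_r}dz.$$

Considering spectral supports shows that $T_{r,k}$ vanishes if $|\zeta'-\zeta-rk|>r/\ell$.

If $\zeta'-\zeta=rk\ne0$, the points $\zeta+jk$ with $0<j<r$ lie inside $B(R)$. On functions with spectrum in $B(R)$, convolution by $c$ is multiplication by $c_0=(2\pi)^d/|B(R)|$. Integrating successively, we find $T_{r,k}(\zeta,\zeta')=c_0^{r-1}\int w_\ell^r>0$ for large $\ell$.

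Take $\psi_0=\psi$ and $G$ as in Case A, and let $0<|\Delta|<\min(2R,(m-2)\nu_{\rm psf})$. Write $\Delta=\zeta_0-\zeta_2$ with $|\zeta_0|=|\zeta_2|=R$, and choose $\zeta_1\ne\zeta_0$ close to $\zeta_0$ on their great circle. The three vectors are pairwise non-collinear, and

$$k_1=\zeta_1-\zeta_0,\qquad k_2=\frac{\zeta_2-\zeta_1}{m-2}$$

lie in $B(\nu_{\rm psf})$. Take a triangle $0,X_1,X_2$ whose successive sides are parallel to $\zeta_0,\zeta_1,\zeta_2$. Set $\psi_1=v_{k_1}(\cdot-LX_1)$ and $\psi_2=\dots=\psi_n=v_{k_2}(\cdot-LX_2)$.

For fixed $X\ne0$ we have $L^\beta|c(LX+z)|\le C\langle z\rangle^\beta$. The cycles in (6) in which $0$ and $1$ are not adjacent have four long edges, so they contribute $O(L^{-4\beta})$. The other cycles have three long edges and all give the same integral.

Expand these three edges by (2) and apply dominated convergence. The eight resulting terms correspond to the choices of signs $\pm\zeta_0,\pm\zeta_1,\pm\zeta_2$. Since the vectors are pairwise non-collinear, the factors $T$ vanish for large $\ell$ unless all signs are positive. Hence, as $L\to\infty$,

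$$L^{3\beta}\kappa_\rho=a_L\,\rho_\infty^{m-1}\,T_{1,k_1}(\zeta_0,\zeta_1)\,T_{m-2,k_2}(\zeta_1,\zeta_2)\,G(\Delta)+o(1),$$

where $a_L$ is independent of the object and has constant nonzero modulus. By Lemma 1, $\kappa_\rho=\kappa_{\rho'}$, so $G(\Delta)$ is the same for both objects.

Now let $\Delta=2\zeta$ with $|\zeta|=R$. The vector $k=-2\zeta/(m-1)$ lies in $B(\nu_{\rm psf})$. Set $\psi_1=\dots=\psi_n=v_k(\cdot-L\zeta)$. Every cycle has two long edges, and the same argument gives, with another such factor $a_L$,

$$L^{2\beta}\kappa_\rho=a_L\,\rho_\infty^{m-1}\,T_{m-1,k}(\zeta,-\zeta)\,G(2\zeta)+o(1).$$

Thus $G(2\zeta)$ is also the same for both objects.

The balls $B(\Delta,\nu_{\rm psf})$ from the first construction cover $\{|\omega|\le2R\}$, because $(m-1)\nu_{\rm psf}>2R$. Those from the second cover $\{2R\le|\omega|<2R+\nu_{\rm psf}\}$. A partition of unity completes the proof. ∎

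## 6 Conclusion and perspectives

For extended objects and fully developed speckle from a sharp-edged circular pupil, unknown illuminations identify exactly the same frequencies as known ones, at any grain size. The factor of two obtained from second-order statistics is therefore not a limit of blind SIM. The price of going further is a moment order that grows linearly with $\nu_{\rm spec}/\nu_{\rm psf}$.

These results concern the information contained in the data. The exponent $\alpha$ is small and has not been optimized: it is $1/217$ for the standard two-dimensional model with $m=3$ and $N=0$. We also make no claim about the cost of minimizing (3).

Three questions remain open. The first is the exact order for general extended objects. The second is identifiability for objects that are not extended, or for pupils without a sharp edge. The third is whether third-order statistics can be exploited with realistic numbers of images.
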